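\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\fb}{\mathsf{f}}
\allowdisplaybreaks

\begin{document}
\title{The Capacity of a Class of Doubly Dirty Multiple-Access Channels over $\ZZ_{2^r}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEoverridecommandlockouts
\maketitle

\begin{abstract}
The noiseless doubly dirty multiple-access channel over $\ZZ_{2^r}$ is studied, with independent uniform states known non-causally at the respective transmitters. We determine the exact capacity region for a class of input constraints under which the single-user bound is not achievable. Quasi-group codes with vector shaping are optimal for this class. For example, let $r=2a$, let one user send multiples of $2^a$, and let the other send integers in $[0,2^a)$. For every $a\ge32$ the sum capacity is exactly $a-\frac12$ bits. The converse rests on a sharp entropy power inequality for $\ZZ_{2^r}^n$, which compares two windows of at least $32$ binary digits and has no error term in any dimension. For every $r\ge2$ and every constraint common to both users, the sum capacity is determined to within $\frac14$ bit. For the quaternary example of Heidari, Shirani and Pradhan ($a=1$), it lies between $\frac12$ and $\frac34$, which corrects the value $1$ reported there.
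\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} a single transmitter knows the channel state in advance, the capacity is given by the formula of Gel'fand and Pinsker \cite{GP}, which Costa evaluated for Gaussian interference \cite{Costa}. Random binning extends to the multiple-access channel (MAC) with states \cite{Jafar}, but it is no longer optimal there. The standard example is the \textit{doubly dirty} MAC
\begin{equation}\label{eq:channel}
Y=X_1+S_1+X_2+S_2,
\end{equation}
in which transmitter $i$ knows only $S_i$ and its input is constrained. Over $\ZZ_2$, Philosof and Zamir \cite{PZ} proved that linear codes achieve the \textit{single-user bound} $\min_i\max H(X_i)$ on the sum rate. Lattice strategies for the Gaussian channel are given in \cite{PZEK}, and coset codes for general alphabets in \cite{PP}.

Over $\ZZ_{p^r}$ with $r\ge2$, a code that is closed under addition can be a poor quantizer of the state. Heidari, Shirani and Pradhan \cite{HSP,HSPlong} therefore used \textit{quasi-group codes} (QGC) \cite{HP}, which give up part of the closure in return for better covering. Their work raises two questions. Is the rate lost through partial closure a property of the channel, or only of the scheme? If it is a property of the channel, how large is it? To our knowledge, no outer bound below the single-user bound has been published for this model.

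In this work, we answer both questions for a class of channels over $\ZZ_{2^r}$. The loss is governed by a number $\Lambda(X)\in[0,1]$, the largest amount by which the average entropy of the top binary digits of the input exceeds that of its bottom digits. For a constraint common to both users, we prove that the sum capacity satisfies
\begin{equation}\label{eq:sandwich}
\max_X\big\{H(X)-\tfrac12\Lambda(X)\big\}\le C\le \max_X\big\{H(X)-\tfrac14\Lambda(X)\big\}.
\end{equation}
Our main result is that the lower bound is exact when the optimum is determined by windows of at least $32$ digits, in the sense of Theorem \ref{thm:cap}. We also solve a family with unequal constraints, and the corresponding problem with $2^j$ users and windows of at least $60j$ digits. In the large-alphabet versions of the example of \cite{HSP}, every code loses half a bit, and QGCs lose no more.

The converse requires a lower bound on the entropy of a sum, with a gain that is linear in the block length and has the right constant. Tao \cite{Tao} proved a gain of $\frac12-o(1)$ bits for identically distributed summands of large entropy in torsion-free groups; see \cite{GGK,Wang} for prime cyclic groups and for different summands. That gain does not grow with the dimension. Jog and Anantharam \cite{JA} found the least entropy of a sum in abelian groups of order $2^n$, given the entropies of the summands. Their bound gives no gain at equal integer entropies, because of subgroups. Closest to our inequality is the work of Green, Manners and Tao \cite{GMT}, who bound the entropy modulo $2$ of a random vector in $\ZZ^n$ by a constant times a Ruzsa distance. We use their fibring inequality. The idea of comparing a pair with the sums and fibres of its independent copies, under a penalty for distance from a reference, is due to Gowers, Green, Manners and Tao \cite{GGMT}. The use of a sum and a difference together follows the doubling arguments of \cite{Lieb,GN}.

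Section II gives the model, and Section III the entropy inequalities on which the proofs rest. The theorems are in Section IV and the examples in Section V. Section VI lists what remains open.

\section{Preliminaries and Problem Formulation}
\subsection{Notations}
Logarithms are to base $2$, and $q=2^r$ with $r\ge2$. We write $[x]_t$ for the coordinatewise reduction of $x$ modulo $2^t$. The \textit{digit entropies} of a random vector $A$ on $\ZZ_q^n$ are
$$\eta_t(A)\triangleq H([A]_t\,|\,[A]_{t-1}),\qquad 1\le t\le r.$$
They sum to $H(A)$. A \textit{window pair} is a pair $(a,b)$ of positive integers with $a+b\le r$. For $X$ on $\ZZ_q$, define
$$\Lambda_{a,b}(X)\triangleq\frac{H(X|[X]_{r-b})}{b}-\frac{H([X]_a)}{a},\qquad \Lambda(X)\triangleq\max\Big\{0,\ \max_{(a,b)}\Lambda_{a,b}(X)\Big\}.$$

\subsection{Model}
The channel is \eqref{eq:channel} with addition in $\ZZ_q$. The sequences $S_1^n,S_2^n$ and the messages $M_1,M_2$ are uniform and mutually independent. Encoder $i$ chooses $X_i^n$ as a function of $(M_i,S_i^n)$, and the decoder sees only $Y^n$. The constraint on user $i$ is a nonempty compact convex set $\PP_i$ of PMFs on $\ZZ_q$. This covers cost constraints $\EE\{c(X_i)\}\le\tau$ and restrictions of the alphabet. We write $X\in\PP_i$ if the PMF of $X$ belongs to $\PP_i$.

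\begin{definition}
A pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, there is a code with rates at least $R_i-\epsilon$ and error probability at most $\epsilon$, whose time-averaged input PMFs are within total variation $\epsilon$ of $\PP_1$ and $\PP_2$. The largest achievable $R_1+R_2$ is denoted by $C$.
\end{definition}

The $K$-user channel $Y=\sum_{i=1}^K(X_i+S_i)$ is defined in the same way.

\subsection{The Quasi-Group Coding Scheme}
Take $V_i=X_i+S_i$ in \cite[Theorem 1]{HSP}, with $X_i\in\PP_i$ independent of $S_i$. The resulting sum rate is
\begin{equation}\label{eq:qgc}
r-\max_{i,t}\ \frac{H(W_1+W_2)}{H([W_i]_t)}\big(t-H([X_i]_t)\big),
\end{equation}
where $W_1,W_2$ are independent shaping variables on $\ZZ_q$. Uniform $W_i$ correspond to group codes. For that choice, \eqref{eq:qgc} is zero whenever one of the inputs is always even. We use this scheme with vector-valued $W_i$, and prove the version we need in Appendix \ref{app:inner}.

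\section{Entropy Inequalities for Sums and Differences}
A \textit{labelled variable} is a random vector on $\ZZ_q^n$ together with a finite random variable, its label. Entropies of labelled variables, including digit entropies, are always conditioned on all the labels present. We write $(A|E)$ for $A$ with $E$, and any labels that come with $E$, appended to its label. Define
\begin{align*}
d(A,B)&\triangleq H(A+B)-\tfrac12H(A)-\tfrac12H(B),\\
J(A,B)&\triangleq d(A,B)+d(A,-B).
\end{align*}
The two arguments of $d$ or $J$ are always taken to be independent, labels included, even when they carry the same name. Note that $d\ge0$, and that $J$ is unchanged if either argument is negated.

\begin{lem}[Fibring, \cite{GMT,GGMT}]\label{lem:fib}
Let $A_1,A_2,B_1,B_2$ be independent, with sum $S$. Then
\begin{equation}\label{eq:fib}
d(A_1,B_1)+d(A_2,B_2)=d(A_1+A_2,B_1+B_2)+d\big((A_1|A_1+A_2),(B_1|B_1+B_2)\big)+I,
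\end{equation}
where $I=H(A_1+B_1|S)-H(A_1+B_1|A_1+A_2,B_1+B_2)\ge0$.
\end{lem}
This is the chain rule $H(A_1+B_1)+H(A_2+B_2)=H(S)+H(A_1+B_1|S)$, rearranged.

\begin{lem}\label{lem:four}
For independent $A_1,A_2,B_1,B_2$,
\begin{equation}\label{eq:four}
\sum_{i,j=1}^2d(A_i,B_j)\ge\tfrac12J(A_1,A_2)+\tfrac12J(B_1,B_2)+d(A_1+A_2,B_1+B_2)+d\big((A_1|A_1-A_2),(B_1|B_1-B_2)\big).
\end{equation}
\end{lem}
\begin{proof}
Each of the pairs $(A_1+B_1,A_2+B_2)$ and $(A_1+B_2,A_2+B_1)$ determines the total sum $S$. Together they are equivalent to $(A_1-A_2,B_1-B_2,A_1+B_1)$. By submodularity,
$$\sum_{i,j}H(A_i+B_j)\ge H(S)+H(A_1-A_2)+H(B_1-B_2)+H(A_1+B_1|A_1-A_2,B_1-B_2).$$
Subtract the four individual entropies from both sides. Then use $H(A_1|A_1-A_2)=H(A_1)+H(A_2)-H(A_1-A_2)$ and the same identity for $B_1,B_2$.
\end{proof}

Adding each of \eqref{eq:fib} and \eqref{eq:four} to its version with $-B_1,-B_2$ gives
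\begin{align}
J(A_1,B_1)+J(A_2,B_2)&\ge J(A_1+A_2,B_1+B_2)+J\big((A_1|A_1+A_2),(B_1|B_1+B_2)\big)+I,\label{eq:fibJ}\\
\sum_{i,j}J(A_i,B_j)&\ge J(A_1,A_2)+J(B_1,B_2)+J(A_1+A_2,B_1+B_2)\nonumber\\
&\qquad+J\big((A_1|A_1-A_2),(B_1|B_1-B_2)\big).\label{eq:fourJ}
\end{align}

For independent copies $B_1,B_2$ of $B$, we write
$$B^{\up}=B_1+B_2,\qquad B^{\dn}=(B_1|B_1-B_2),\qquad B^{\sd}=B_1-B_2,\qquad B^{\fb}=(B_1|B_1+B_2).$$
Superscripts are applied from left to right. Exchanging the two copies negates $B^{\sd}$, and negates $B^{\fb}$ up to a translation known from the label. Hence, for every $Z$,
\begin{equation}\label{eq:sym}
d(Z,B^{\sd})=\tfrac12J(Z,B^{\sd}),\qquad d(Z,B^{\fb})=\tfrac12J(Z,B^{\fb}).
\end{equation}
A special case of \eqref{eq:four} is
\begin{equation}\label{eq:rec}
4d(A,B)\ge\tfrac12J(A,A)+\tfrac12J(B,B)+d(A^{\up},B^{\up})+d(A^{\dn},B^{\dn}).
\end{equation}

Next, we relate $J$ to the digits. Set $T_0=0$, and for $1\le l\le r/2$ define
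$$T_l(B)\triangleq\max_{s_1<\dots<s_l<t_1<\dots<t_l}\ \sum_{i=1}^l\big(\eta_{s_i}(B)-\eta_{t_i}(B)\big).$$
Averaging over subsets of positions shows that $T_l(B)/l$ is nonincreasing in $l$, and that for every window pair with $a,b\ge l$,
\begin{equation}\label{eq:window}
\frac{T_l(B)}{l}\ge\frac{H([B]_a)}{a}-\frac{H(B|[B]_{r-b})}{b}.
\end{equation}

\begin{lem}\label{lem:digit}
Let $A$ and $B$ be independent.
\begin{enumerate}
\item If $1\le l\le r/2$ and $Z$ is any of $A$, $A\pm B$, $(B|A\pm B)$, then
\begin{equation}\label{eq:transfer}
T_{l-1}(Z)\ge T_l(B)-J(A,B).
\end{equation}
In particular, $J(A,B)\ge T_1(B)\ge T_l(B)/l$.
\item If $r\ge4$ and $\eta_t(A)\ge\eta_t(B)$ for all $t$, then
\begin{equation}\label{eq:two}
H(A+2B)+H(A-2B)-H(A)-H(B)\ge T_2(B).
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Conditioning does not increase $\eta_t$. Negation, and translation by a function of the label, do not change it. Consequently, adding an independent variable does not decrease it. Also $\eta_{t+1}(2B)=\eta_t(B)$.

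Let $f\le z\le g$ be real sequences, and put $w=g-f$. Call $j_0<\dots<j_k$ a \textit{path} if $f_{j_i}\le g_{j_{i+1}}$ for all $i<k$. On a path $f_{j_i}-f_{j_{i+1}}\le w_{j_{i+1}}$, so
\begin{equation}\label{eq:path}
z_{j_0}-z_{j_k}\le w_{j_0}+f_{j_0}-f_{j_k}\le\sum_{i=0}^kw_{j_i}.
\end{equation}

1) Take $f_t=\eta_t(B|A+B)=\eta_t(A|A+B)$ and $g_t=\eta_t(A-B)$. The digit entropies of $A$, $B$, $A-B$ and $(B|A+B)$ all lie between $f$ and $g$, and $\sum_tw_t=H(A-B)-H(B|A+B)=J(A,B)$. Every interval is a path, since
$$g_{t+1}\ge\eta_{t+1}(A-B|A+B)=\eta_{t+1}(2B|A+B)=f_t.$$
Take positions attaining $T_l(B)$ and delete $s_l$ and $t_1$. By \eqref{eq:path}, this lowers the sum by at most $\sum_{s_l\le t\le t_1}w_t$. Replacing $B$ by $Z$ at the remaining positions lowers it by at most the sum of $w_t$ over those positions, all of which lie outside $[s_l,t_1]$. This proves \eqref{eq:transfer} for $Z=A$, $A-B$ and $(B|A+B)$. For the other two cases, replace $A$ by $-A$.

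2) Take $f_t=\eta_t(B|A-2B)$ and $g_t=\eta_t(A+2B)$. Then $f_t\le\eta_t(B)\le\eta_t(A)\le g_t$, and $\sum_tw_t$ is the left side of \eqref{eq:two}. Steps of length one and two are both allowed in a path, because
$$g_{t+1}\ge\eta_{t+1}(2B)\ge f_t,\qquad g_{t+2}\ge\eta_{t+2}(4B|A-2B)=f_t.$$
Given $s_1<s_2<t_1<t_2$, let one path go from $s_1$ to $s_2-1$ by unit steps and then continue by steps of two. Let a second path go from $s_2$ by steps of two. The path that meets $t_1$ stops there. The other meets $t_1+1$ and continues to $t_2$ by unit steps. The two paths are disjoint, so adding \eqref{eq:path} for both gives \eqref{eq:two}.
\end{proof}

\section{Main Results}
We state the entropy power inequality first, and then derive an outer bound, an inner bound and the capacity results. Put $\gamma_l=l/(l+1)$ for $1\le l<32$, and $\gamma_l=1$ for $l\ge32$.

\begin{theorem}\label{thm:epi}
For every $n$, all independent labelled variables $A,B$ on $\ZZ_{2^r}^n$, and $1\le l\le r/2$,
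\begin{equation}\label{eq:epi}
H(A+B)\ge\frac{H(A)+H(B)}{2}+\frac{\gamma_l}{2}\cdot\frac{T_l(B)}{l}.
\end{equation}
For $l\ge32$ and $\kappa=T_l(B)/l$, we have the stronger statement
\begin{equation}\label{eq:stab}
d(A,B)-\frac\kappa2\ge\frac{J(A,B)-\kappa}{120}\ge0.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:weak} for $l<32$ and Appendix \ref{app:sharp} for $l\ge32$.
\end{proof}

\begin{remark}
Suppose that $r\ge64$, that $[B]_{32}$ is uniform, and that $B$ is determined by $[B]_{r-32}$. Then the gain in \eqref{eq:epi} with $l=32$ is $n/2$ bits for every $A$, as in Shannon's inequality on $\mathbb{R}^n$. Lemma \ref{lem:shape} shows that no larger constant is possible. Some restriction on $l$ is needed for the constant $1$. On $\ZZ_4$, take $A,B\in\{0,1\}$ with means $0.1$ and $0.3$. Then $T_1(B)=H(B)$, while $H(A+B)<1.101<1.115<\frac12H(A)+H(B)$.
\end{remark}

\begin{theorem}[Outer bound]\label{thm:outer}
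There exist $X_1\in\PP_1$ and $X_2\in\PP_2$ such that, for $i=1,2$, every window pair $(a,b)$, and every $\theta\in[0,\gamma_{\min(a,b)}]$,
$$C\le\frac{H(X_1)+H(X_2)}2-\frac\theta2\Lambda_{a,b}(X_i).$$
\end{theorem}
\begin{proof}
Take a sequence of codes achieving $C$. Let $V_i=X_i^n+S_i^n$, labelled by $M_i$. These labelled variables are independent and their sum is $Y^n$. By Fano's inequality,
\begin{equation}\label{eq:fano}
nC\le nr-H(V_1+V_2)+o(n).
\end{equation}
Let $\bar X_i$ have the time-averaged input PMF. The sequence $[S_i^n]_t$ is uniform given $M_i$, and it is a function of $[V_i]_t$ and $[X_i^n]_t$. By subadditivity and concavity of entropy,
\begin{equation}\label{eq:cover}
H([V_i]_t)\ge n\big(t-H([\bar X_i]_t)\big),\qquad 1\le t\le r.
\end{equation}
From \eqref{eq:window}, \eqref{eq:epi} and $d\ge0$,
$$H(V_1+V_2)\ge\frac12H(V_2)+\Big(\frac12-\frac\theta{2b}\Big)H(V_1)+\frac\theta{2b}H([V_1]_{r-b})+\frac\theta{2a}H([V_1]_a).$$
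All the coefficients are nonnegative, so \eqref{eq:cover} may be substituted. With \eqref{eq:fano}, this gives
$$C\le\tfrac12\big(H(\bar X_1)+H(\bar X_2)\big)-\tfrac\theta2\Lambda_{a,b}(\bar X_1)+o(1).$$
The same holds with the users exchanged. Pass to a subsequence along which both averaged PMFs converge.
\end{proof}

\begin{theorem}[Inner bound]\label{thm:inner}
Consider $K\ge2$ users. Let $X_i\in\PP_i$ satisfy $H([X_i]_t)\ge H([X_1]_t)$ for all $i$ and $t$. Then all nonnegative rates with
$$R_1+\dots+R_K\le H(X_1)-\tfrac12\Lambda(X_1)\log K$$
are achievable.
\end{theorem}
\begin{proof}
See Appendix \ref{app:inner}.
\end{proof}

\begin{theorem}[Capacity]\label{thm:cap}
Consider the two-user channel over $\ZZ_{2^r}$.
\begin{enumerate}
\item Let $r=a+b$ with $a,b\ge32$. Let $\PP_1$ consist of all PMFs on the multiples of $2^a$, and let $\PP_2$ be any constraint with $\max_{X\in\PP_2}H(X)=b$. Then the capacity region is $R_1+R_2\le b-\frac12$.
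\item Let $\PP_1=\PP_2=\PP$. Suppose that for some window pair with $a,b\ge32$, a maximizer $X^*$ of $H-\frac12\Lambda_{a,b}$ over $\PP$ satisfies $\Lambda(X^*)=\Lambda_{a,b}(X^*)$. Then the capacity region is
$$R_1+R_2\le H(X^*)-\tfrac12\Lambda(X^*)=\max_{X\in\PP}\big\{H(X)-\tfrac12\Lambda(X)\big\}.$$
\item For every $r\ge2$ and every common constraint $\PP$, the bounds \eqref{eq:sandwich} hold with maxima over $\PP$. They differ by at most $\frac14$ bit.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Every $X_1\in\PP_1$ has $\Lambda_{a,b}(X_1)=H(X_1)/b$ and $H(X_1)\le b$. With $\theta=\gamma_{\min(a,b)}$, Theorem \ref{thm:outer} gives
\begin{equation}\label{eq:family}
C\le\Big(\frac12-\frac{\theta}{2b}\Big)b+\frac b2=b-\frac\theta2,
\end{equation}
and here $\theta=1$. For achievability, let $X_1$ be uniform on the multiples of $2^a$, and let $H(X_2)=b$. Then $\Lambda(X_1)=1$ and $H([X_2]_t)\ge\max\{0,b-(r-t)\}=H([X_1]_t)$, so Theorem \ref{thm:inner} applies.

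2) Average the bound of Theorem \ref{thm:outer} over $i$, with $\theta=1$. This gives $C\le H(X^*)-\frac12\Lambda_{a,b}(X^*)$. Theorem \ref{thm:inner} achieves $H(X)-\frac12\Lambda(X)$ for every $X\in\PP$, including $X^*$.

3) The lower bound is Theorem \ref{thm:inner}. For $\theta\in[0,1]$, the function $H-\frac\theta2\Lambda_{a,b}$ is a nonnegative combination of $H(X)$, $H([X]_{r-b})$ and $H([X]_a)$, so it is concave. Let $X$ have the average of the two PMFs in Theorem \ref{thm:outer}. Then $C\le H(X)-\frac\theta2\Lambda_{a,b}(X)$ for all window pairs and $\theta\in\{0,\frac12\}$. Hence $C\le H(X)-\frac14\Lambda(X)$. Finally, $\Lambda\le1$.
\end{proof}

\begin{theorem}[Many users]\label{thm:K}
Let $K=2^j$ users, $j\ge1$, have a common constraint $\PP$. Suppose that for some window pair with $a,b\ge60j$, a maximizer $X^*$ of $H-\frac j2\Lambda_{a,b}$ over $\PP$ satisfies $\Lambda(X^*)=\Lambda_{a,b}(X^*)$. Then the capacity region is
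$$R_1+\dots+R_K\le H(X^*)-\tfrac12\Lambda(X^*)\log K.$$
\end{theorem}
\begin{proof}
We show by induction on $j$ that, for independent $V_1,\dots,V_K$ and $l\ge60j$,
\begin{equation}\label{eq:K}
H\Big(\sum_iV_i\Big)\ge\frac1K\sum_i\Big(H(V_i)+\frac j2\cdot\frac{T_l(V_i)}l\Big).
\end{equation}
The case $j=0$ is trivial. For $j\ge1$, split the variables into pairs. For a pair $V,V'$, put $\kappa=(T_l(V)+T_l(V'))/(2l)$ and $\Delta=J(V,V')-\kappa\ge0$. Averaging \eqref{eq:stab} and \eqref{eq:transfer} over the two orders of the pair gives
$$H(V+V')\ge\frac{H(V)+H(V')}2+\frac\kappa2+\frac\Delta{120},\qquad\frac{T_{l-1}(V+V')}{l-1}\ge\kappa-\frac\Delta{l-1}.$$
Apply the induction hypothesis to the pair sums, with $l-1$ in place of $l$. The total coefficient of $\Delta$ is $\frac1{120}-\frac{j-1}{2(l-1)}\ge0$, which proves \eqref{eq:K}.

The bounds \eqref{eq:fano} and \eqref{eq:cover} hold for $K$ users by the same argument. Insert \eqref{eq:window} and then \eqref{eq:cover} into \eqref{eq:K}; this is allowed because $1-\frac j{2b}\ge0$. The sum rate is then at most $\max_{\PP}\{H-\frac j2\Lambda_{a,b}\}$. Theorem \ref{thm:inner} gives achievability.
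\end{proof}

\section{Examples}
\begin{example}
Let $r=2a$. User 1 sends multiples of $2^a$, and user 2 sends elements of $\{0,\dots,2^a-1\}$. The single-user bound is $a$, and the group-code rate in \eqref{eq:qgc} is $0$. The bound \eqref{eq:family} and the achievability argument after it are valid for every $a\ge1$. They give
$$a-\frac12\le C\le a-\frac{a}{2(a+1)}\quad(a\ge1),\qquad\qquad C=a-\frac12\quad(a\ge32).$$
For addition of $64$-bit words, the sum capacity is $31.5$ bits.
\end{example}

\begin{remark}
The case $a=1$ is Example 1 of \cite{HSP}, and we obtain $\frac12\le C\le\frac34$. Thus the sum rate $1$ stated in \cite[Lemma 4]{HSP} is not achievable. The discrepancy arises in the evaluation of the rate formula. With $W_i$ uniform on $\{0,1\}$, as chosen there, \eqref{eq:qgc} equals $2-\frac32=\frac12$.
\end{remark}

\begin{example}
Let $r\ge64$. Both users send multiples of $2^{32}$, subject to a feasible constraint $\EE\{c(X)\}\le\tau$, where $c$ is an arbitrary function of $[x]_{r-32}$. On this set,
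$$H(X)-\tfrac12\Lambda_{32,32}(X)=H([X]_{r-32})+\tfrac{63}{64}H(X|[X]_{r-32}).$$
The input $X^*$ of largest entropy maximizes both terms, and its top $32$ digits are uniform given the others. So $\Lambda_{32,32}(X^*)=1=\Lambda(X^*)$, and $C=H(X^*)-\frac12$ for every such $c$ and $\tau$.
\end{example}

\begin{example}
Let $r\ge64$. For both users, the $t$th least significant bit of the input may equal $1$ with frequency at most $\tau_t$, where $0\le\tau_1\le\dots\le\tau_r\le\frac12$. Suppose that the first $32$ budgets are equal, and so are the last $32$. The function $H-\frac12\Lambda_{32,32}$ is a positive combination of the $\eta_t(X)$, and $\eta_t(X)\le h_b(\tau_t)$, where $h_b$ is the binary entropy. Independent bits attain all these bounds and satisfy $\Lambda=\Lambda_{32,32}$. Therefore,
$$C=\sum_{t=1}^rh_b(\tau_t)-\frac{h_b(\tau_r)-h_b(\tau_1)}2.$$
The first term is the sum of the capacities of $r$ binary channels of \cite{PZ}. The second is the exact rate lost to the carries.
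\end{example}

\begin{example}
Let $K=2^j$ users send multiples of $2^a$ in $\ZZ_{2^{a+b}}$, where $a,b\ge60j$. By Theorem \ref{thm:K}, the sum capacity is $b-\frac12\log K$.
\end{example}

\section{Conclusion}
For the channels in parts 1 and 2 of Theorem \ref{thm:cap} and in Theorem \ref{thm:K}, no code can recover the rate that vector-shaped QGCs lose through partial closure. The threshold of $32$ digits has not been optimized. For shorter windows, including the channel over $\ZZ_4$, we have bounds but not the exact capacity. The converse uses the fact that a sum and a difference agree modulo $2$, and it does not cover $\ZZ_{p^r}$ for odd $p$.

\appendices
\section{Proof of Theorem \ref{thm:epi} for $l<32$}\label{app:weak}
\begin{proof}
Put $c=1/(2l+2)$ and $F(A,B)=d(A,B)-cT_l(B)$. Let $\mu$ be the infimum of $F$ over all pairs of labelled variables on $\ZZ_q^n$. It is finite. Write $d=d(A,B)$ and $T=T_l(B)$.

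The functional $T_l$ is $1$-Lipschitz in the $\ell_1$ distance between sequences of digit entropies. The sequences of $A$ and $B$ both lie between those of $(B|A+B)$ and $A+B$, which are at distance $2d$. So Lemma \ref{lem:digit} gives $J(A,A)\ge T_l(A)/l\ge(T-2d)/l$, as well as $J(B,B)\ge T/l$. The sequence of $B$ lies between those of $B^{\dn}$ and $B^{\up}$, which are at distance $J(B,B)$. Hence $T_l(B^{\up})+T_l(B^{\dn})\ge2T-J(B,B)$. Now \eqref{eq:rec} yields
$$4d\ge\frac{T-2d}{2l}+\Big(\frac12-c\Big)\frac Tl+2cT+2\mu.$$
By the choice of $c$, this is $(4+1/l)F(A,B)\ge2\mu$. Taking the infimum shows that $\mu\ge0$.
\end{proof}

\section{Proof of Theorem \ref{thm:epi} for $l\ge32$}\label{app:sharp}
The loss in Appendix \ref{app:weak} arises because $B^{\up}$ and $B^{\dn}$ have a different scale from $B$. We now follow each step by a step in the opposite direction, and we penalize the distance from a fixed reference so that the errors do not accumulate.

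Fix $l$ with $28\le l\le r/2$, and a labelled variable $B_0$. Put
$$\kappa=T_l(B_0)/l,\qquad m=l-4,\qquad e=d-\kappa/2,\qquad\Delta=J-\kappa.$$
Relations \eqref{eq:fib}--\eqref{eq:rec} remain valid with $(e,\Delta)$ in place of $(d,J)$, since the constants cancel. For any $B$, define $D_k(B)=k\kappa-T_k(B)$. For $Z$ as in Lemma \ref{lem:digit}, that lemma reads
\begin{equation}\label{eq:D}
D_{k-1}(Z)\le D_k(B)+\Delta(A,B),\qquad\Delta(A,B)\ge-D_k(B)/k.
\end{equation}
Finally, define
$$\rho(B)=\Delta(B,B_0),\qquad\delta(B)=\max\{\Delta(B,B),0\},\qquad u(B)=\frac{\rho(B)+3\delta(B)}m.$$
These are nonnegative, because $D_l(B_0)=0$.

\begin{lem}\label{lem:return}
Let $B$ be any labelled variable, and write $\rho,\delta,u$ for its three parameters.
\begin{enumerate}
\item $\Delta(Z,B')\ge-u$ for every $Z$ and every $B'\in\{B,B^{\up},B^{\dn},B^{\sd},B^{\fb},B^{\up\sd},B^{\dn\fb}\}$. In particular, $\Delta(B,B)\ge\delta-u$.
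\item $\rho(B^{\up\dn})+\rho(B^{\dn\up})\le4\rho+20\delta+24u$.
\end{enumerate}
\end{lem}
\begin{proof}
1) By \eqref{eq:D}, $D_{l-1}(B)\le\rho$. Applying it again gives $D_{l-2}(B')\le\rho+\delta$ for $B'=B^{\up},B^{\dn},B^{\sd},B^{\fb}$. The second inequality of \eqref{eq:D} then proves the claim for these five variables.

Apply \eqref{eq:fibJ} with $(A_1,A_2,B_1,B_2)$ distributed as $(B,B,B,B)$, as $(B,-B,B,B)$, and as $(B,-B,B,-B)$. Using the cases just proved, we obtain
\begin{equation}\label{eq:first}
\Delta(B^{\up},B^{\up})\le2\delta+u,\qquad\Delta(B^{\sd},B^{\up})\le2\delta+u,\qquad\Delta(B^{\dn},B^{\dn})+I\le2\delta+u.
\end{equation}
In the last inequality, with independent copies $B_1,\dots,B_4$ of $B$,
\begin{align}
I&=H(B_1+B_2|B_1+B_2-B_3-B_4)-H(B_1+B_2|B_1-B_3,B_2-B_4)\nonumber\\
&=H(B^{\up\dn})-H(B^{\dn\up}),\label{eq:I}
\end{align}
and \eqref{eq:first} implies $0\le I\le2\delta+2u$. By \eqref{eq:D} and \eqref{eq:first}, both $D_{l-3}(B^{\up\sd})$ and $D_{l-3}(B^{\dn\fb})$ are at most $\rho+3\delta+u=(l-3)u$. This proves the claim for the last two variables.

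2) We first compare $B^{\up\dn}$ with $B$. Let $Z$ be $B^{\up}$ or $-B^{\up}$. Let $Z_1,Z_2,B_1,B_2$ be independent copies of $Z,Z,B,B$. Then
\begin{align*}
H(B_1+B_2+Z_1)+H(B_1-B_2+Z_2)&\ge H(2B_2+Z_1-Z_2,\ B_1+B_2+Z_1)\\
&\ge H(2B_2+Z_1-Z_2)+H(B_1+Z_1|Z_1-Z_2).
\end{align*}
In the second step we used the chain rule and conditioned further on $B_2$ and $Z_1-Z_2$. The variable $Z^{\sd}$ has a copy of $B$ as an independent summand, so $\eta_t(Z^{\sd})\ge\eta_t(B)$. Also $H(Z^{\sd}+2B_2)=H(Z^{\sd}-2B_2)$, by exchanging $Z_1$ and $Z_2$. Thus \eqref{eq:two} gives
$$H(2B_2+Z_1-Z_2)\ge\tfrac12\big(H(Z^{\sd})+H(B)+T_2(B)\big).$$
Combine the last two displays, and use $H(Z^{\sd})+H(Z^{\dn})=2H(Z)$ and $H(B^{\up})+H(B^{\sd})=2H(B)+J(B,B)$. The result is
$$d(B,Z^{\dn})\le d(B^{\up},Z)+d(B^{\sd},Z)+\tfrac12J(B,B)-\tfrac12T_2(B).$$
Add this inequality for the two choices of $Z$. Since $D_2(B)/2\le D_{l-1}(B)/(l-1)\le u$, we get from \eqref{eq:first}
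\begin{equation}\label{eq:back}
\Delta(B,B^{\up\dn})\le\Delta(B^{\up},B^{\up})+\Delta(B^{\sd},B^{\up})+\Delta(B,B)+D_2(B)\le5\delta+4u.
\end{equation}

Next, apply \eqref{eq:fourJ} with $(A_1,A_2,B_1,B_2)$ distributed as $(B^{\up\dn},B_0,B,B)$. Its last two terms have second arguments $B^{\up}$ and $B^{\dn}$, so part 1 gives
$$2\Delta(B^{\up\dn},B)+2\rho\ge\rho(B^{\up\dn})+(\delta-u)-2u.$$
With \eqref{eq:back}, this shows $\rho(B^{\up\dn})\le2\rho+9\delta+11u$.

As displayed in \eqref{eq:I}, $B^{\dn\up}$ is $B^{\up\dn}$ with a finer label. The refinement does not increase the entropy of the sum or the difference with $B_0$, and it lowers the entropy of the variable itself by $I$. Hence $\rho(B^{\dn\up})\le\rho(B^{\up\dn})+I\le2\rho+11\delta+13u$. Adding the two bounds proves part 2.
\end{proof}

\begin{lem}\label{lem:pen}
For all labelled variables $A$ and $B$,
$$F(A,B)\triangleq e(A,B)+\frac{\rho(A)+\rho(B)}{2m}\ \ge\ \frac18\Big(1-\frac{16}m\Big)\big(\delta(A)+\delta(B)\big).$$
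\end{lem}
\begin{proof}
Apply \eqref{eq:fib} to $(A^{\up},-A^{\up},B^{\up},-B^{\up})$ and to $(A^{\dn},A^{\dn},B^{\dn},B^{\dn})$. With \eqref{eq:sym}, this gives
\begin{align*}
2e(A^{\up},B^{\up})&\ge e(A^{\up\dn},B^{\up\dn})+\tfrac12\Delta(A^{\up\sd},B^{\up\sd}),\\
2e(A^{\dn},B^{\dn})&\ge e(A^{\dn\up},B^{\dn\up})+\tfrac12\Delta(A^{\dn\fb},B^{\dn\fb}).
\end{align*}
By Lemma \ref{lem:return}, each $\Delta$ here is at least $-u(A)$ and at least $-u(B)$, hence at least their average. Substitute into twice \eqref{eq:rec}, and use $\Delta(Z,Z)\ge\delta(Z)-u(Z)$:
$$8e(A,B)\ge e(A^{\up\dn},B^{\up\dn})+e(A^{\dn\up},B^{\dn\up})+\sum_{Z=A,B}\big(\delta(Z)-\tfrac32u(Z)\big).$$
By part 2 of Lemma \ref{lem:return}, the difference $8F(A,B)-F(A^{\up\dn},B^{\up\dn})-F(A^{\dn\up},B^{\dn\up})$ is therefore at least the sum, over $Z=A,B$, of
$$\delta-\frac32u+\frac{4\rho-20\delta-24u}{2m}\ \ge\ \delta+\frac{2\rho-10\delta}m-2u\ =\ \Big(1-\frac{16}m\Big)\delta.$$
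Here $\rho,\delta,u$ are evaluated at $Z$, and we used $m\ge24$.

Let $\mu$ be the infimum of $F$ over all pairs of labelled variables on $\ZZ_q^n$, with $B_0$ fixed. It is finite, since $F\ge-\kappa/2$. We have shown that
$$8F(A,B)\ge2\mu+(1-16/m)\big(\delta(A)+\delta(B)\big).$$
Taking the infimum gives $8\mu\ge2\mu$, so $\mu\ge0$. The same inequality now proves the lemma.
\end{proof}

\begin{proof}[Proof of \eqref{eq:stab}]
Put $\delta_0=\Delta(B_0,B_0)\ge0$, so that $\rho(\pm B_0)=\delta(\pm B_0)=\delta_0$. Lemma \ref{lem:pen} gives $e(B_0,\pm B_0)\ge(\frac14-\frac5m)\delta_0\ge0$. Since $B_0$ and $l\ge28$ were arbitrary, we have proved
\begin{equation}\label{eq:iid}
d(Z,\pm Z)\ge\frac{T_k(Z)}{2k}\qquad\text{for every $Z$ and $28\le k\le r/2$.}
\end{equation}

Now let $l\ge32$, and let $A$ be arbitrary. Write $e=e(A,B_0)$, $\rho=\rho(A)$ and $\delta=\delta(A)$. Let $U=A+B_0$ and $V=(B_0|A-B_0)$. For $Z\in\{A,U,V\}$, \eqref{eq:transfer} gives $T_{l-1}(Z)\ge(l-1)\kappa-\rho$. By \eqref{eq:iid} with $k=l-1$, it follows that $e(Z,\pm Z)\ge-\rho/62$. Consequently,
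$$e(A,A)=\Delta(A,A)-e(A,-A)\le\delta+\rho/62,\qquad e(B_0,B_0)=\delta_0-e(B_0,-B_0)\le\delta_0.$$
Apply \eqref{eq:four} to $(A,B_0,B_0,A)$. Both fibres equal $V$ up to a translation known from the label, so
$$2e+e(A,A)+e(B_0,B_0)\ge\rho+e(U,U)+e(V,V).$$
Therefore $\delta+\delta_0\ge\frac{59}{62}\rho-2e$. Since $m\ge28$, Lemma \ref{lem:pen} gives
$$56e\ge3(\delta+\delta_0)-\rho-\delta_0\ge2(\delta+\delta_0)-\rho\ge\tfrac{56}{62}\rho-4e.$$
Hence $e\ge\rho/120\ge0$. This is \eqref{eq:stab} for the pair $(A,B_0)$, and \eqref{eq:epi} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:inner}}\label{app:inner}
The first lemma is a vector version of the QGC scheme of \cite{HSP}, combined with the reduction to an additive channel used for lattice strategies \cite{PZEK}.

\begin{lem}\label{lem:code}
Let $X_i\in\PP_i$ for $1\le i\le K$. Let $W$ be a labelled variable on $\ZZ_q^k$, and let $n_0$ be a positive integer such that
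$$H([W]_t)>n_0\big(t-H([X_i]_t)\big)\qquad\text{for all $i$ and $1\le t\le r$.}$$
Then all nonnegative rates with sum at most $r-H(W_1+\dots+W_K)/n_0$ are achievable, where the $W_i$ are independent copies of $W$.
\end{lem}
\begin{proof}
\textbf{Codebook Construction:} Put $n=Nn_0$, and let $\mathbf G$ be a uniform $kN\times n$ matrix over $\ZZ_q$, common to all users. For each user, let $\mathbf W_i$ consist of $N$ independent copies of $W$, and let $\mathbf X_i$ consist of $n$ independent copies of $X_i$. All these are independent. Put $\tilde{\mathbf S}_i=\mathbf W_i\mathbf G-\mathbf X_i$.

\textbf{Covering:} Fix $i$ and a small $\epsilon>0$. Given the label, call $(\mathbf w,\mathbf x)$ typical if, for every $t\ge1$,
$$p([\mathbf w]_t\,|\,\text{label})\le2^{-N(H([W]_t)-\epsilon)},\qquad p([\mathbf x]_t)\le2^{-n(H([X_i]_t)-\epsilon)}.$$
Let $\nu$ be the law of $\tilde{\mathbf S}_i$ given $\mathbf G$ and the label, restricted to typical pairs. Its mass $\lambda$ depends only on the label, and $\EE\lambda\to1$.

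Consider two typical pairs, and let $t\in\{0,\dots,r\}$ be the largest index with $[\mathbf w]_t=[\mathbf w']_t$. Then $(\mathbf w-\mathbf w')\mathbf G$ is uniform on $2^t\ZZ_q^n$. So the two pairs give the same $\tilde{\mathbf S}_i$ with probability $2^{tn}q^{-n}$ if $[\mathbf x]_t=[\mathbf x']_t$, and with probability zero otherwise. Hence, for small enough $\epsilon$,
$$q^n\,\EE_{\mathbf G}\sum_{\mathbf s}\nu(\mathbf s)^2\le\lambda^2+\sum_{t=1}^r2^{tn-N(H([W]_t)-\epsilon)-n(H([X_i]_t)-\epsilon)}=\lambda^2+o(1).$$
By Cauchy--Schwarz, $\EE\sum_{\mathbf s}|\nu(\mathbf s)-\lambda q^{-n}|\to0$. Thus, given $\mathbf G$ and the label, we can couple $(\mathbf W_i,\mathbf X_i)$ with a uniform $\mathbf S_i$ so that $\mathbf S_i=\tilde{\mathbf S}_i$ with overall probability $1-o(1)$. We do this independently for the different users. Let $f_i(\mathbf s)$ be a sample of $\mathbf X_i$ given $\mathbf S_i=\mathbf s$ in this coupling.

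\textbf{Encoding:} To convey $\mathbf u_i\in\ZZ_q^n$, encoder $i$ sends $f_i(S_i^n-\mathbf u_i)$. The argument of $f_i$ is uniform whatever $\mathbf u_i$ is. So the input is i.i.d.\ with the PMF of $X_i$, for every value of $\mathbf G$ and the labels. The output is $\sum_i\mathbf u_i+\mathbf Z$, where the law of $\mathbf Z$ does not depend on the $\mathbf u_i$, and $\mathbf Z=(\sum_i\mathbf W_i)\mathbf G$ with probability $1-o(1)$.

\textbf{Decoding:} By Fano's inequality, the entropy of $\mathbf Z$ given $\mathbf G$ and the labels is at most $NH(\sum_iW_i)+o(n)$. Fix values of $\mathbf G$ and the labels for which this bound holds. Repeated use of the block is a memoryless additive MAC on $\ZZ_q^n$. With uniform inputs, the ordinary MAC coding theorem achieves all rates with sum below $nr-H(\mathbf Z)$ per block. The error probability and the expected distance of each empirical input PMF from that of $X_i$ tend to zero. Therefore the private randomness of the encoders can also be fixed.
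\end{proof}

\begin{lem}\label{lem:shape}
Let $1\le k\le r$ and $\epsilon>0$. For all large $N$, there is a labelled variable $W$ on $\ZZ_q^N$ with
$$H([W]_t)\ge N\big(\min\{t,k\}-\epsilon\big)\quad(1\le t\le r),\qquad H(W_1+\dots+W_K)\le N\big(k+\tfrac12\log K+\epsilon\big).$$
\end{lem}
\begin{proof}
Let $\Gamma$ be an integer-valued binomial variable with parameters $(M,\frac12)$. As $M\to\infty$, $[\Gamma]_k$ becomes uniform and $H(\Gamma)=\frac12\log(\pi \mathrm{e}M/2)+o(1)$. Fix $M$ so large that $H(\Gamma)>k+\epsilon$, that $H([\Gamma]_t)\ge t-\epsilon/3$ for $t\le k$, and that
$$H(\Gamma_1+\dots+\Gamma_K)-H(\Gamma)\le\tfrac12\log K+\epsilon/3.$$

Take a prime $p>M$, and put $s=\lfloor N(H(\Gamma|[\Gamma]_k)-\epsilon/3)/\log p\rfloor$. The homomorphisms $\Phi:\ZZ^N\to\ZZ_p^s$ form a two-universal family on $\{0,\dots,M\}^N$. By the leftover hash lemma \cite{BBCM}, a two-universal hash of an i.i.d.\ source, at a rate below its entropy given the side information, is asymptotically uniform given that side information. So for some $\Phi$, the variable $Q=\Phi(\Gamma^N)$ satisfies
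$$H(Q\,|\,[\Gamma^N]_k)\ge s\log p-o(N).$$

Let $W=[\Gamma^N]_r$, with label $Q$. Since $I(Q;[\Gamma^N]_k)=o(N)$, the first claim holds for $t\le k$, and then for $t>k$ by monotonicity. For the second claim, $\sum_iQ_i$ is a function of $\sum_i\Gamma_i^N$ and has entropy at least $H(Q)$. Therefore,
\begin{align*}
H\Big(\sum_iW_i\Big)&\le H\Big(\sum_i\Gamma_i^N\,\Big|\,\sum_iQ_i\Big)\le NH\Big(\sum_i\Gamma_i\Big)-H(Q)\\
&\le N\big(k+\tfrac12\log K+2\epsilon/3\big)+o(N).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inner}]
The sequence $\sigma_t=t-H([X_1]_t)$, $0\le t\le r$, is nondecreasing and starts at $0$. Its least concave majorant has the form
$$\hat\sigma_t=\beta t+\sum_{k=1}^{r-1}c_k\min\{t,k\},\qquad\beta,c_k\ge0,$$
and it agrees with $\sigma$ at $r$ and at every corner. The sum $\sum_kc_k$ is the first slope minus the last slope. If it is positive, let $a$ and $r-b$ be the first and the last corner. Then $(a,b)$ is a window pair, and
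$$\sum_kc_k=\frac{\sigma_a}a-\frac{\sigma_r-\sigma_{r-b}}b=\Lambda_{a,b}(X_1).$$
In all cases, $\sum_kc_k\le\Lambda(X_1)\le1$.

Fix $\epsilon\in(0,1)$ and a large $n_0$. Let $W$ be a concatenation of independent blocks: a uniform block of length $\lceil(\beta+2\epsilon)n_0\rceil$ and, for each $k$ with $c_k>0$, a block of length $\lceil c_kn_0\rceil$ from Lemma \ref{lem:shape}. For $t\ge1$ and every $i$,
$$H([W]_t)\ge n_0(\hat\sigma_t+\epsilon)>n_0\big(t-H([X_i]_t)\big).$$
Moreover,
$$H(W_1+\dots+W_K)\le n_0\big(\sigma_r+\tfrac12\Lambda(X_1)\log K+(2r+1)\epsilon\big)+O(1).$$
Apply Lemma \ref{lem:code}, and let $n_0\to\infty$ and then $\epsilon\to0$. Since $r-\sigma_r=H(X_1)$, the theorem follows.
\end{proof}

\end{document}
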